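# Hamilton–Jacobi equations for controlled Wasserstein gradient flows: the exact range of weak regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conforti, Kraaij and Tonon state that the weak semicontinuous regularizations of viscosity sub- and supersolutions defined by cylindrical test functions are sub- and supersolutions for test functions containing Tataru's distance. We determine how far this is true in their main example. The space is $\mathcal P_2(\mathbb R^d)$, and the weak topology is that of $W_p$, $1\le p<2$. The energy consists of a McCann internal energy, a finite semiconvex potential $V$, and an even, semiconvex, doubling $C^1$ interaction $W\ge0$. The statement holds for every $V$ if and only if
$$|\nabla\log(1+|x|^2+W(x))|=O(|x|^{p-2})\quad\text{as }|x|\to\infty .$$
The same condition characterizes $W_p$-continuity of the gradient flow for every $V$. Over interactions with growth of order $q\ge2$ in dimension $d\ge2$, the optimal range is $p\ge2-2/q$. When the condition fails, we construct a smooth convex $V$ and a bounded $W_1$-Lipschitz reward for which regularization can destroy both the subsolution and the supersolution property, and no viscosity solution is $W_p$-continuous at any point. In particular, the unrestricted statement is false for every $p\in[1,2)$.

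## 1 Introduction

This paper concerns the role of the weak topology in the theory of Hamilton–Jacobi equations for controlled gradient flows built in [CKT21, CKT23, CKTT24]. On a metric space $E$ with a formal Riemannian structure and an energy $\mathcal E$, the model equation is
$$f-\lambda Hf=h,\qquad Hf=-\langle \operatorname{grad}f,\operatorname{grad}\mathcal E\rangle+\tfrac12\|\operatorname{grad}f\|^2 .$$
Formally, its solution is the best discounted reward that can be obtained by steering the gradient flow of $\mathcal E$ at a quadratic cost.

The comparison principle of [CKT21] uses test functions that contain Tataru's distance. The existence theory of [CKTT24] uses cylindrical functions of squared distances. The link between them is [CKT23, Theorem 3.15], which we call the *transfer statement*. It assumes that $E$ carries a suitable weak topology and that $h$ is weakly continuous. It asserts that the weak upper semicontinuous regularization of a cylindrical subsolution is a subsolution for the Tataru class, and likewise for supersolutions. Together with comparison, this makes every solution weakly continuous.

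The principal example is $E=\mathcal P_2(\mathbb R^d)$ with
$$\mathcal E(\mu)=\int U(\mu(x))\,dx+\int V\,d\mu+\frac12\iint W(x-y)\,d\mu(x)\,d\mu(y). \tag{1.1}$$
The weak topology proposed in [CKT23] is that of $W_p$, for an arbitrary $p<2$. We ask which values of $p$ can really be used.

**Weak topologies and stability of gradient flows.** Continuity in a weaker topology has been a standard requirement for equations with unbounded drift since the work of Crandall and Lions [CL90]. Their drift is linear, so its flow is weakly continuous. For a nonlinear flow this property needs a proof.

The flow of (1.1) is Lipschitz for $W_2$ [AGS08, CMV06]. Estimates in other transport distances are known under additional structure. Examples are granular flows on the line [LT04], linear Fokker–Planck equations with monotone drift [NPS11], and McKean–Vlasov diffusions with Lipschitz interaction force [DEGS22]. Superlinear forces in several dimensions are harder, because their monotonicity is adapted only to the quadratic cost. A related difficulty leads to the extra symmetry assumption used in [CRS23] to bound moments of order above two. We know of no earlier necessary and sufficient condition for $W_p$-continuity with $p<2$.

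**Contribution of this work and perspectives.** Fix $p\in[1,2)$ and let $U,W$ satisfy the usual hypotheses, recalled in Assumption 3.1. The answer is governed by the condition
$$|\nabla W(x)|\le C\,(1+|x|)^{p-2}\,\big(1+|x|^2+W(x)\big)\qquad\text{for all }x\in\mathbb R^d. \tag{$C_p$}$$

- If $(C_p)$ holds, then for every finite semiconvex $V$ the flow is $W_p$-continuous and the transfer statement is true (Theorem 3.4).
- If $(C_p)$ fails, there is a smooth convex $V$ for which the flow at any positive time is unbounded on every $W_p$-neighbourhood of every point. Both halves of the transfer statement then fail (Theorem 3.5).

Radial interactions allow every $p\in[1,2)$. For $W(x)=|x|^2+|x_d|^q$ with $d,q\ge2$, the range is exactly $p\ge2-2/q$. Thus for every $p\in[1,2)$ there is a counterexample with a uniformly convex polynomial interaction.

The counterexamples satisfy all hypotheses of [CKT23, Theorem 3.15]. They also contradict [CKTT24, Theorem 2.7], see Remark 6.3. Numbered references to these papers are to their arXiv versions.

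The examples do not contradict the comparison principle. Indeed, every admissible $W$ satisfies $(C_{p'})$ for $p'$ close to $2$, and a $W_p$-continuous reward is $W_{p'}$-continuous for $p'\ge p$. For the energies considered here, Theorem 3.4 therefore supplies the step needed to deduce comparison from [CKT21].

We do not address existence of solutions. We also leave open the best exponent for an individual pair $(V,W)$.

**Organization.** Section 2 explains the ideas informally, and Section 3 states the results. Section 4 collects the tools. Sections 5 and 6 prove the positive and the negative result. The Appendix lists the facts about gradient flows that we use.

## 2 An informal account of the arguments

### 2.1 Why regularization is not automatic

The proof of [CKT23, Lemma 4.3] uses the identity $(u-f)^*=u^*-f$ for a weakly lower semicontinuous test function $f$. Here $*$ denotes weak upper semicontinuous regularization. The identity is valid for weakly continuous $f$, but squared distances are not weakly continuous.

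For instance, take $f=W_2^2(\cdot,\rho)$ and $u=f\wedge1$. Then $u-f\le0$. Every $W_p$-neighbourhood is unbounded for $W_2$, so $u^*\equiv1$ and $(u^*-f)(\rho)=1$. A valid argument has to use information on the dynamics.

### 2.2 A small mass on an inclined wall

Let $W(x)=x_2^4$ on $\mathbb R^2$. A mass $m$ placed at $(R,\sqrt R)$ pulls the rest of the measure upwards with a force of order $mR^{3/2}$. Left alone, this mass would drop towards the horizontal axis almost at once.

Now let it rest on a wall of slope about $R^{-1/2}$, produced by a convex potential $V$. It slides with horizontal speed of order $R$, and so it keeps its height for a time of order one. The rest of the measure moves by about $mR^{3/2}$, while the initial perturbation has size $W_p^p\approx mR^p$. This suggests the threshold $p=3/2$. Our potential is a sum of such walls at widely separated scales.

### 2.3 Truncated transport costs

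For the positive result we must control sequences whose second moments diverge. We use the cost $|x-y|^2\wedge K^2$. Its derivative along the flow is bounded by testing the evolution variational inequality against a measure in which all mass that would travel farther than $K$ stays where it is.

Summing over dyadic $K$ with weights $K^{p-2}$ recovers the $p$-th moment. Condition $(C_p)$ is what lets the dissipated interaction energy absorb the force exerted by distant mass.

**Frequently used notation.** We write $\mathsf d=W_2$, $\langle x\rangle=(1+|x|^2)^{1/2}$ and $B_r=\{|x|\le r\}$. The uniform probability on $B_1$ is $\eta$, and $\eta_y$ is its translate by $y$. Absolutely continuous measures are identified with their densities. A prime on a random object denotes an independent copy. Topological terms refer to $\mathsf d$ unless $W_p$ is mentioned.

## 3 Wasserstein gradient flows and main results

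### 3.1 Set-up

Throughout, $E=\mathcal P_2(\mathbb R^d)$ and $p\in[1,2)$.

**Assumption 3.1.**

(a) $U:[0,\infty)\to\mathbb R$ is continuous, convex and superlinear, with $U(0)=0$. The map $s\mapsto s^dU(s^{-d})$ is convex and nonincreasing, and $U(s)\ge-Cs^\alpha$ for some $\alpha\in(\frac d{d+2},1)$.

(b) $V:\mathbb R^d\to\mathbb R$ is semiconvex.

(c) $W:\mathbb R^d\to[0,\infty)$ is even, $C^1$ and semiconvex, and $W(x+y)\le C(1+W(x)+W(y))$.

Part (a) covers $U(s)=s\log s$ and $U(s)=s^r$ with $r>1$. We write $\mathcal E=\mathcal U+\mathcal V+\mathcal W$ for the three terms of (1.1), with $\mathcal U=+\infty$ on measures without a density. The set of points of finite energy is $\mathcal D(\mathcal E)$, and $\mathcal D(I)$ is the subset where the local slope is finite. For $\rho\in\mathcal D(\mathcal E)$ put
$$\Delta_\rho(\pi)=\mathcal E(\rho)-\mathcal E(\pi)-\tfrac\kappa2\mathsf d^2(\pi,\rho)\in[-\infty,\infty).$$

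The energy is lower semicontinuous and semiconvex along generalized geodesics. By [AGS08, Section 9.3 and Theorem 11.2.1], it generates a semigroup $S_t$ on $E$ satisfying
$$\tfrac12\tfrac{d^+}{dt}\mathsf d^2(S_t\pi,\rho)\le\Delta_\rho(S_t\pi),\qquad t>0,\ \rho\in\mathcal D(\mathcal E), \tag{EVI}$$
for some $\kappa\in\mathbb R$. We fix any such $\kappa$.

The distance $\mathsf d$ is jointly $W_p$-lower semicontinuous, and its closed balls are $W_p$-compact. If $V\ge0$, then $\mathcal E$ is $W_p$-lower semicontinuous on these balls. In that case Assumptions 3.3, 3.4 and 3.7 of [CKT23], which are the hypotheses of the transfer statement, all hold.

### 3.2 The cylindrical and the Tataru Hamiltonians

Tataru's distance is
$$d_T(\pi,\mu)=\inf_{t\ge0}\{t+e^{(\kappa\wedge0)t}\mathsf d(\pi,S_t\mu)\}.$$
The next definition rewrites [CKT23, Definitions 3.10 and 3.13] in a common form.

**Definition 3.2.** A test function is $f=\frac a2\mathsf d^2(\cdot,\rho)+\psi$ with $a>0$. It comes with functions $P=a\,\mathsf d(\cdot,\rho)$, $Q$ and $\Gamma$, and is of one of two types.

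- *Cylindrical type.* Here $\rho,\mu_1,\dots,\mu_l\in\mathcal D(I)$, and $\varphi\in C^\infty([0,\infty)^l)$ has positive partial derivatives. Evaluating $\varphi$ and $\partial_i\varphi$ at $(\frac12\mathsf d^2(\cdot,\mu_j))_{j\le l}$, we set
$$\psi=\varphi,\qquad Q=\sum_i\partial_i\varphi\;\mathsf d(\cdot,\mu_i),\qquad\Gamma=a\Delta_\rho+\sum_i\partial_i\varphi\;\Delta_{\mu_i}.$$
- *Tataru type.* Here $\rho\in\mathcal D(\mathcal E)$, $\mu\in E$, $b>0$, $c\in\mathbb R$, and
$$\psi=b\,d_T(\cdot,\mu)+c,\qquad Q=b,\qquad\Gamma=a\Delta_\rho+b .$$

In both cases let
$$g^\dagger=\Gamma+\tfrac12(P+Q)^2,\qquad g^\ddagger=-\Gamma+\tfrac12P^2-PQ-\tfrac12Q^2 .$$
The operators $H_\dagger$ and $H_\ddagger$ consist of the pairs $(f,g^\dagger)$ and $(-f,g^\ddagger)$ of cylindrical type. The operators $\widetilde H_\dagger$ and $\widetilde H_\ddagger$ consist of those of Tataru type.

**Definition 3.3.** Fix $\lambda>0$ and $h\in C_b(E)$. A bounded upper semicontinuous $u$ is a *subsolution* for $H_\dagger$ (or $\widetilde H_\dagger$) if, for each pair $(f,g^\dagger)$ in the operator, some sequence $\pi_j$ satisfies
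$$(u-f)(\pi_j)\to\sup(u-f),\qquad\limsup_j\,(u-\lambda g^\dagger-h)(\pi_j)\le0 .$$
A bounded lower semicontinuous $v$ is a *supersolution* for $H_\ddagger$ (or $\widetilde H_\ddagger$) if, for each pair $(-f,g^\ddagger)$ in the operator, some sequence satisfies
$$(v+f)(\pi_j)\to\inf(v+f),\qquad\liminf_j\,(v-\lambda g^\ddagger-h)(\pi_j)\ge0 .$$
A *viscosity solution* is both a subsolution for $H_\dagger$ and a supersolution for $H_\ddagger$.

### 3.3 Main results

We write $u^*$ and $u_*$ for the upper and lower semicontinuous envelopes of $u$ on $(E,W_p)$.

**Theorem 3.4.** *Let Assumption 3.1 and $(C_p)$ hold.*

(a) *If $\mu_n,\mu\in E$ and $W_p(\mu_n,\mu)\to0$, then $\sup_{t\le T}W_p(S_t\mu_n,S_t\mu)\to0$ for every $T>0$.*

(b) *Let $\lambda>0$ and let $h$ be bounded and $W_p$-continuous. If $u$ is a subsolution for $H_\dagger$, then $u^*$ is a subsolution for $H_\dagger$ and for $\widetilde H_\dagger$. If $v$ is a supersolution for $H_\ddagger$, then $v_*$ is a supersolution for $H_\ddagger$ and for $\widetilde H_\ddagger$.*

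**Theorem 3.5.** *Let $U,W$ satisfy Assumption 3.1 and suppose that $(C_p)$ fails. There are a unit vector $\mathbf e$ and a smooth convex $V$, with $0\le V\le C(1+|x|^2+W)$, for which the following holds. Put $\mathfrak m(\mu)=\int\mathbf e\cdot x\,d\mu$ and $h=\varepsilon\tanh\mathfrak m$, where $\varepsilon>0$.*

(a) *Every $\mu\in E$ is the $W_p$-limit of a sequence $\mu_n\in E$ such that $(-1)^n\mathfrak m(S_t\mu_n)\to+\infty$ for all $t>0$.*

(b) *For every $\lambda>0$, all subsolutions for $H_\dagger$ satisfy $u_*\le-\varepsilon$, and all supersolutions for $H_\ddagger$ satisfy $v^*\ge\varepsilon$. Hence no viscosity solution is $W_p$-continuous at any point.*

(c) *Let $\lambda|\kappa|<1$ and $\lambda\varepsilon\le2(1-\lambda|\kappa|)^2$. There is a Lipschitz subsolution $u$ for $H_\dagger$ such that $u^*$ is a subsolution for neither $H_\dagger$ nor $\widetilde H_\dagger$. There is also a Lipschitz supersolution $v$ for $H_\ddagger$ such that $v_*$ is a supersolution for neither $H_\ddagger$ nor $\widetilde H_\ddagger$.*

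**Corollary 3.6.** *Let $U,W$ satisfy Assumption 3.1. Each conclusion of Theorem 3.4 holds for all semiconvex $V:\mathbb R^d\to\mathbb R$ if and only if $(C_p)$ holds. Moreover:*

(i) *if $W$ is radial, in particular if $d=1$, then $(C_p)$ holds for all $p\in[1,2)$;*

(ii) *if $W\le C\langle x\rangle^q$ with $q\ge2$, then $(C_p)$ holds for $p\ge2-2/q$, and every admissible $W$ has such a bound for some $q$;*

(iii) *if $d\ge2$ and $W=|x|^{q_0}+|x_d|^q$ with $2\le q_0\le q$, then $(C_p)$ holds if and only if $p\ge2-q_0/q$.*

## 4 Preparations for the proofs

### 4.1 The interaction potential

Fix $k\ge1$ such that $w(x)=1+k|x|^2+W(x)$ is convex, and put
$$G(x)=\langle x\rangle^{p-2}w(x)\ge\langle x\rangle^p .$$
Condition $(C_p)$ is equivalent to $|\nabla W|\le CG$, and also to $|\nabla w|\le CG$.

There is $D\ge1$ with $w(x+y)\le D(w(x)+w(y))$. With convexity, this gives for all $s>0$
$$s|\nabla w(x)|\le D\Big(w(x)+\sup_{B_s}w\Big),\qquad 0\le x\cdot\nabla w(x)\le2Dw(x). \tag{4.1}$$
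Since $s$ is arbitrary,
$$|\nabla w(x)|/w(x)\to0\qquad\text{as }|x|\to\infty. \tag{4.2}$$
Convexity of $w$ also gives
$$W(x)-W(y)\le\nabla W(x)\cdot(x-y)+k|x-y|^2. \tag{4.3}$$

We will use that $\int w\,d\mu$ is bounded on any set where $\mathcal E$ and the second moment are bounded. Indeed, $\iint w(x-y)\,d\mu\,d\mu$ is bounded there, by Lemma A.1(e). It then suffices to integrate $w(x)\le D(w(x-y)+w(y))$ over $x\in\mathbb R^d$ and over $y$ in a fixed ball of mass at least $1/2$.

*Proof of Corollary 3.6.* The equivalence follows from the two theorems.

In case (i), $\nabla w(x)$ is parallel to $x$, so (4.1) gives $|x||\nabla w|\le2Dw$.

Polynomial growth follows by iterating $w(2x)\le2Dw(x)$. Suppose that $c\langle x\rangle^{q_0}\le w\le C\langle x\rangle^q$. Taking $s=w(x)^{1/q}$ in (4.1) gives $|\nabla w|\le C\langle x\rangle^{-q_0/q}w$. This proves (ii), with $q_0=2$, and sufficiency in (iii).

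For necessity in (iii), take $x=(R,0,\dots,0,R^{q_0/q})$ with $R\ge1$. There $\partial_dW/w\ge cR^{-q_0/q}$. ∎

Call $y$ an *outer point* if $\{w\le w(y)\}\subset B_{6|y|}$.

**Lemma 4.1.** *Suppose that $|\nabla w|\le C_0G$ at all outer points. Then*
$$|\nabla W(x-y)|\le C\,(G(x)+G(y))\qquad\text{for all }x,y. \tag{4.4}$$
*In particular, the hypothesis, (4.4) and $(C_p)$ are equivalent.*

*Proof.* We may assume that $C_0\ge1$ and $w(y)\le w(x)=:L$. We may also assume $L>2\sup_{B_1}w$, since otherwise $x,y$ lie in a fixed bounded set. Let $z$ be a point of largest norm $R$ in $\{w\le L\}$. Then $w(z)=L$ and $R\ge1\vee|x|$.

If $w(\zeta)\le2L$, then $w(\zeta/3)\le\frac23w(0)+\frac23L\le L$. Hence $\{w\le2L\}\subset B_{3R}$. Every point of $\{w\le2L\}$ within distance $R/2$ of $z$ is therefore outer, and at such a point $|\nabla w|\le4C_0LR^{p-2}$.

Put $s=R^{2-p}/(4C_0)\le R/2$. By the last bound, $w$ cannot reach the value $2L$ on a segment of length less than $s$ starting at $z$. So $w\le2L$ on $z+B_s$. Since $w$ is even and convex,
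$$w(\zeta)\le\tfrac12w(z+\zeta)+\tfrac12w(z-\zeta)\le2L\qquad\text{for }\zeta\in B_s .$$
As $w(x-y)\le2DL$, (4.1) yields $|\nabla w(x-y)|\le CLR^{p-2}\le C'G(x)$. Finally $|x-y|\le G(x)+G(y)$, and (4.4) follows. Taking $y=0$ in (4.4) gives $(C_p)$. ∎

### 4.2 Truncated transport along the flow

For $K>0$ define
$$T_K(\mu,\nu)=\min\big\{\mathbb E[\,|X-Y|^2\wedge K^2\,]:\ X\sim\mu,\ Y\sim\nu\big\}.$$
The square root of $T_K$ is a metric bounded by $\mathsf d$. This is the penalized form of optimal partial transport, and the property of common mass used below is familiar from that theory [CM10, Fi10].

Let $\mu,\nu\in\mathcal D(\mathcal E)$, let $(X,Y)$ be optimal for $T_K$, and let $A=\{|X-Y|\le K\}$. Set
$$(\hat X,\hat Y)=(X,Y)\ \text{ on }A,\qquad(\hat X,\hat Y)=(Y,X)\ \text{ on }A^c .$$
Denote the laws of $\hat X$ and $\hat Y$ by $\hat\mu$ and $\hat\nu$.

**Lemma 4.2.** (a) *The couplings $(X,\hat Y)$ and $(Y,\hat X)$ are optimal for $\mathsf d$. Both have cost $\mathbb E[1_A|X-Y|^2]\le T_K(\mu,\nu)$.*

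(b) *We have $\hat\mu,\hat\nu\in\mathcal D(\mathcal E)$ and*
$$(\mathcal U+\mathcal V)(\hat\mu)+(\mathcal U+\mathcal V)(\hat\nu)\le(\mathcal U+\mathcal V)(\mu)+(\mathcal U+\mathcal V)(\nu).$$

*Proof.* (a) Glue an optimal coupling of $\mu$ and $\hat\nu$ to $(\hat Y,Y)$. This gives $T_K(\mu,\nu)\le\mathsf d^2(\mu,\hat\nu)+K^2\mathbb P(A^c)$. The left side equals $\mathbb E|X-\hat Y|^2+K^2\mathbb P(A^c)$, so $(X,\hat Y)$ is optimal. The other coupling is symmetric.

(b) Since $\hat\mu+\hat\nu=\mu+\nu$, the potential energies cancel, and $w$ is integrable for $\hat\mu$ and $\hat\nu$. It remains to treat $\mathcal U$.

Split $\mu=\mu^{i}+\mu^{o}$ and $\nu=\nu^{i}+\nu^{o}$ according to $A$ and $A^c$. Then $\hat\mu=\mu^i+\nu^o$ and $\hat\nu=\nu^i+\mu^o$. The support $\Sigma$ of the optimal plan is cyclically monotone for the continuous cost $c(x,y)=|x-y|^2\wedge K^2$. The measure $\mu^o$ is concentrated on the $\sigma$-compact set
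$$Z=\{x:\ (x,y)\in\Sigma\text{ for some }y\text{ with }|x-y|>K\}.$$
Let $x\in Z$, with $y$ as in this definition, and let $(z,x)\in\Sigma$. Then
$$K^2+c(z,x)\le c(x,x)+c(z,y)\le K^2,$$
so $z=x$. Thus $X=Y$ almost surely on $\{Y\in Z\}$, and hence $\nu^i\le\mu^i$ on $Z$.

Together with the symmetric statement, this gives $(\mu^o-\nu^o)(\mu^i-\nu^i)\ge0$ almost everywhere. So the densities $\hat\mu(x),\hat\nu(x)$ lie between $\mu(x)$ and $\nu(x)$, and they have the same sum. Convexity gives $U(\hat\mu)+U(\hat\nu)\le U(\mu)+U(\nu)$, which we integrate. ∎

**Lemma 4.3.** *Let $\mu_t,\nu_t$ be gradient flows of $\mathcal E$ and let $\nu\in\mathcal D(\mathcal E)$. For almost every $t>0$,*
$$\tfrac12\tfrac d{dt}T_K(\mu_t,\nu)\le\mathcal E(\hat\nu)-\mathcal E(\mu_t)+|\kappa|\,T_K(\mu_t,\nu), \tag{4.5}$$
$$\tfrac12\tfrac d{dt}T_K(\mu_t,\nu_t)\le\mathcal E(\hat\mu)+\mathcal E(\hat\nu)-\mathcal E(\mu_t)-\mathcal E(\nu_t)+|\kappa|\,T_K(\mu_t,\nu_t). \tag{4.6}$$
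*In each line the hats refer to the pair of measures on the left.*

*Proof.* The function $T_K$ is $2K$-Lipschitz in each argument, so the derivatives exist almost everywhere. Let $\mathbf v,\tilde{\mathbf v}$ be the velocities of the two flows at time $t$, as in Lemma A.1(c). Then
$$T_K(\mu_{t+s},\nu_{t+s})\le\mathbb E\big[1_A|X-Y+s(\mathbf v(X)-\tilde{\mathbf v}(Y))|^2\big]+K^2\mathbb P(A^c)+o(s).$$
So the left side of (4.6) is at most
$$\mathbb E[(X-\hat Y)\cdot\mathbf v(X)]+\mathbb E[(Y-\hat X)\cdot\tilde{\mathbf v}(Y)].$$
Lemmas 4.2(a) and A.1(c) give (4.6). For (4.5), the term containing $\tilde{\mathbf v}$ is absent. ∎

### 4.3 A toolbox for sub- and supersolutions

**Lemma 4.4.** *Let $f=\frac a2\mathsf d^2(\cdot,\rho)+\psi$ be a test function of either type.*

(a) *The functions $f,P,Q$ are continuous, $f$ is $W_p$-lower semicontinuous, and $\psi$ is bounded below.*

(b) *On bounded sets, $\psi(\sigma)\le\psi(\pi)+Q(\pi)\mathsf d(\pi,\sigma)+C\mathsf d^2(\pi,\sigma)$.*

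(c) *If $\pi_t\to\pi$ as $t\downarrow0$, then $\limsup_{t\downarrow0}\frac1t\big(f(S_t\pi_t)-f(\pi_t)\big)\le\Gamma(\pi)$.*

*Proof.* For the cylindrical type, (a) follows from the monotonicity of $\varphi$. For (b), use $\mathsf d(\sigma,\mu_i)\le\mathsf d(\pi,\mu_i)+\mathsf d(\pi,\sigma)$ and Taylor's formula.

For (c), note that $S_t\pi_t\to\pi$ and that $\Delta_\rho$ is upper semicontinuous. Lemma A.1(b) gives
$$\limsup_{t\downarrow0}\tfrac1{2t}\big(\mathsf d^2(S_t\pi_t,\rho)-\mathsf d^2(\pi_t,\rho)\big)\le\Delta_\rho(\pi).$$
The same holds for each $\mu_i$. The mean value theorem and $\partial_i\varphi>0$ finish the proof.

For the Tataru type, $d_T(\cdot,\mu)$ is nonnegative and $1$-Lipschitz. By contraction, $d_T(S_t\pi,\mu)\le d_T(\pi,\mu)+t$. It is also $W_p$-lower semicontinuous, because almost optimal times are bounded along any sequence on which $d_T$ is bounded. These facts give (a)–(c). ∎

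We record one consequence. Let $\pi^t$ be the point with parameter $at\le1$ on a geodesic from $\pi$ to $\rho$. By (b), uniformly for $\pi$ in bounded sets,
$$\mathsf d(\pi,\pi^t)=tP(\pi),\qquad f(\pi^t)\le f(\pi)-t\,(P^2-PQ)(\pi)+Ct^2. \tag{4.7}$$

The next lemma is a form of the classical sub- and superoptimality principles [LS85]. Its proof uses sup- and inf-convolutions, which also appear in this context in [FK06, Chapter 13]. What matters here is that the estimates do not involve the energy or the second moment of the starting point.

Put $\omega=2\kappa+1/\lambda$ and $\tau_\pm(t)=\int_0^te^{\pm\omega s}ds$. Let $\overline h_r(\pi)$ and $\underline h_r(\pi)$ be the supremum and infimum of $h$ on the open ball of radius $r$ around $\pi$.

**Lemma 4.5.** *Let $h\in C_b(E)$. Let $u$ be a subsolution for $H_\dagger$ and $v$ a supersolution for $H_\ddagger$, with $|u|,|v|\le M$ and $M>0$. Put $r_t=3(Mte^{|\omega|t})^{1/2}$. For all $\pi,\sigma\in E$ and $t>0$,*
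$$u(\pi)\le e^{-t/\lambda}\sup_{E}\Big\{u-\frac{\mathsf d^2(\cdot,S_t\pi)}{2\tau_-(t)}\Big\}+\frac1\lambda\int_0^te^{-s/\lambda}\,\overline h_{r_t}(S_s\pi)\,ds, \tag{4.8}$$
$$v(\pi)+\frac{\mathsf d^2(\pi,\sigma)}{2\tau_+(t)}\ge e^{-t/\lambda}v(S_t\sigma)+\frac1\lambda\int_0^te^{-s/\lambda}\,\underline h_{r_t}(S_s\sigma)\,ds. \tag{4.9}$$

*Proof.* Let $\rho\in\mathcal D(I)$. The function $\frac a2\mathsf d^2(\cdot,\rho)$ is cylindrical: take the coefficient $a-\delta$, $\mu_1=\rho$ and $\varphi(r)=\delta r$. Optimizing sequences are bounded, so we may let $\delta\downarrow0$ by a diagonal argument. Definition 3.3 therefore applies to this function with
$$g^\dagger=a\Delta_\rho+\tfrac{a^2}2\mathsf d^2(\cdot,\rho),\qquad g^\ddagger=-a\Delta_\rho+\tfrac{a^2}2\mathsf d^2(\cdot,\rho).$$

*Subsolutions.* For small $\epsilon>0$ let $a(s)=1/\tau_-(s+\epsilon)$, so that $a'=-a^2+\omega a$. Set
$$\Psi(s)=\sup_E\big\{u-\tfrac{a(s)}2\mathsf d^2(\cdot,S_s\pi)\big\}.$$
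This function is continuous on $[0,t]$ and locally Lipschitz on $(0,t]$.

Fix a point $s\in(0,t)$ of differentiability, put $\rho=S_s\pi$, and take a sequence $\pi_j$ as in Definition 3.3. Along a subsequence, $\mathsf d(\pi_j,\rho)\to r$ and $\mathcal E(\pi_j)-\mathcal E(\rho)\to z$. The limit $z$ is finite, by the subsolution inequality and the lower bound of $\mathcal E$ on balls. Also $r^2\le4M/a<r_t^2$ and $u(\pi_j)\to\Psi(s)+\frac a2r^2$. Hence
$$\Psi(s)+\tfrac a2r^2-\overline h_{r_t}(\rho)\le\lambda\big(-az-\tfrac{a\kappa}2r^2+\tfrac{a^2}2r^2\big).$$
By Lemma A.1(a) and (b), as $\delta\downarrow0$,
$$\limsup_j\tfrac12\mathsf d^2(\pi_j,S_\delta\rho)\le\tfrac12r^2+\delta\big(z-\tfrac\kappa2r^2\big)+o(\delta). \tag{4.10}$$
Using $\pi_j$ as competitors for $\Psi(s+\delta)$, we obtain
$$\Psi'(s)\ge-\tfrac{a'}2r^2-az+\tfrac{a\kappa}2r^2\ge\frac{\Psi(s)-\overline h_{r_t}(\rho)}\lambda+\frac{r^2}2(-a'-a^2+\omega a).$$
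The last term vanishes. Integrate, use $\Psi(0)\ge u(\pi)$, and let $\epsilon\downarrow0$. This gives (4.8).

*Supersolutions.* Let $a(s)=1/\tau_+(t+\epsilon-s)$, so that $a'=a^2+\omega a$. Set $\Psi(s)=\inf_E\{v+\frac{a(s)}2\mathsf d^2(\cdot,S_s\sigma)\}$. With $\rho=S_s\sigma$ and $r,z$ defined as before,
$$\Psi(s)-\tfrac a2r^2-\underline h_{r_t}(\rho)\ge\lambda\big(az+\tfrac{a\kappa}2r^2+\tfrac{a^2}2r^2\big).$$
By (4.10),
$$\Psi'(s)\le\tfrac{a'}2r^2+az-\tfrac{a\kappa}2r^2\le\frac{\Psi(s)-\underline h_{r_t}(\rho)}\lambda .$$
Integrate and use $\Psi(0)\le v(\pi)+\frac{a(0)}2\mathsf d^2(\pi,\sigma)$. As $\epsilon\downarrow0$, $\Psi(t)\to v(S_t\sigma)$ because $v$ is bounded and lower semicontinuous. This gives (4.9). ∎

## 5 Proof of Theorem 3.4

In this section $(C_p)$ holds, and hence so does (4.4). We write
$$\gamma_N(\nu)=\int_{|x|>N/2}G\,d\nu .$$

### 5.1 The force exerted by distant mass

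**Proposition 5.1.** *Let $\mu_n,\mu\in E$ with $W_p(\mu_n,\mu)\to0$, and let $T>0$. There is $C$ such that, for all sufficiently large $N$,*
$$\limsup_n\Big[\sup_{t\le T}\int_{|x|>N/2}|x|^p\,dS_t\mu_n+\int_0^T\gamma_N(S_t\mu_n)\,dt\Big]\le CN^{p-2}.$$

*Proof.* Write $\nu_t=S_t\mu_n$.

*Step 1: one scale.* Let $M\ge1$ and $N\ge4$ satisfy $\sup_{B_M}w\le N^2/4$. In particular $M<N/2$. For $K\ge N$ put $O_K=\{N/2<|x|\le K/2\}$ and $T_K=T_K(\nu_t,\eta)$. We claim that, at almost every $t$ with $\nu_t(B_M)\ge\frac12$,
$$\frac d{dt}T_K\le C_1(1+T_K)+C_1\sqrt{T_K}\,\gamma_N(\nu_t)-\frac1D\int_{O_K}w\,d\nu_t . \tag{5.1}$$
The constant $C_1$ depends only on $\mathcal E$, $\kappa$ and $p$.

Apply Section 4.2 to the pair $(\nu_t,\eta)$, and call the laws of $\hat X,\hat Y$ respectively $\hat\nu_t,\hat\eta$. By (4.5), we must estimate $\mathcal E(\hat\eta)-\mathcal E(\nu_t)$. Since $\mathsf d^2(\hat\nu_t,\eta)\le T_K$, Lemmas 4.2 and A.1(e) give
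$$(\mathcal U+\mathcal V)(\hat\eta)-(\mathcal U+\mathcal V)(\nu_t)\le(\mathcal U+\mathcal V)(\eta)-(\mathcal U+\mathcal V)(\hat\nu_t)\le C(1+T_K).$$
For the interaction energy,
$$\begin{aligned}\mathcal W(\hat\eta)-\mathcal W(\nu_t)={}&\tfrac12\mathbb E\big[1_A1_{A'}\big(W(Y-Y')-W(X-X')\big)\big]\\&+\mathbb E\big[1_A1_{(A')^c}\big(W(Y-X')-W(X-X')\big)\big].\end{aligned}$$

We have $|Y|\le1$, so $A\supset\{|X|\le K/2\}$. By (4.4), $|\nabla W(Y-X')|\le CG(X')$. By (4.3) and independence, the second expectation is therefore at most $C\sqrt{T_K}\,\gamma_N(\nu_t)+kT_K$.

In the first expectation, $W(Y-Y')$ is bounded. As $W\ge0$, in the term $-W(X-X')$ we may keep only the pairs with one point in $O_K$ and the other in $B_M$. For $x\in O_K$ and $y\in B_M$,
$$W(x-y)\ge\frac{w(x)}D-w(y)-1-k|x-y|^2\ge\frac{w(x)}D-(4k+2)|x|^2 .$$
Moreover $\int_{O_K}|x|^2d\nu_t\le4T_K$, because $|X|\le2|X-Y|$ on $\{X\in O_K\}\subset A$. The first term is thus at most
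$$C(1+T_K)-\frac1{2D}\int_{O_K}w\,d\nu_t .$$
This proves (5.1).

*Step 2: summing the scales.* For $j\ge0$ let $K_j=2^jN$ and $\theta_j=c_p2^{-j(2-p)}$, where $c_p=1-2^{p-2}$. Then $\sum\theta_j=1$. Define
$$\mathcal M(\nu)=\sum_{j\ge0}\theta_jT_{K_j}(\nu,\eta)\le\mathsf d^2(\nu,\eta).$$
Summing two geometric series gives $\sum_j\theta_j(r^2\wedge K_j^2)\le CN^{2-p}r^p$ for $r\ge0$. By Minkowski's inequality,
$$\big|\sqrt{\mathcal M(\nu)}-\sqrt{\mathcal M(\tilde\nu)}\big|^2\le CN^{2-p}\,W_p^p(\nu,\tilde\nu).$$
So $\mathcal M$ is $W_p$-continuous.

If $|x|>N/2$, the least $j$ with $K_j\ge2|x|$ has $K_j<4|x|$. Hence
$$\sum_j\theta_j1_{O_{K_j}}(x)\ge\frac{c_p}4N^{2-p}|x|^{p-2}. \tag{5.2}$$
Together with $\int_{O_K}|x|^2d\nu\le4T_K(\nu,\eta)$, this gives
$$\mathcal M(\nu)\ge\frac{c_p}{16}N^{2-p}\int_{|x|>N/2}|x|^p\,d\nu. \tag{5.3}$$

The functions $t\mapsto T_K(\nu_t,\eta)$ are locally Lipschitz on $(0,\infty)$, uniformly in $K$. We may therefore sum (5.1). By (5.2) and Jensen's inequality, at almost every $t$ with $\nu_t(B_M)\ge\frac12$,
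$$\frac d{dt}\mathcal M(\nu_t)\le C_1(1+\mathcal M(\nu_t))+\Big(C_1\sqrt{\mathcal M(\nu_t)}-\frac{c_p}{4D}N^{2-p}\Big)\gamma_N(\nu_t). \tag{5.4}$$

*Step 3: choice of the constants.* Set
$$\Theta=e^{C_1T}\big(2+\mathsf d^2(\mu,\eta)\big),\qquad M=1+\sqrt{2\Theta/c_p}.$$
Take any $N$ so large that Step 1 applies and $C_1\sqrt\Theta\le\frac{c_p}{8D}N^{2-p}$. If $\mathcal M(\nu)\le\Theta$, then
$$(M-1)^2\,\nu(B_M^c)\le T_N(\nu,\eta)\le\Theta/c_p,$$
so $\nu(B_M)\ge\frac12$.

For large $n$ we have $\mathcal M(\mu_n)\le1+\mathsf d^2(\mu,\eta)$. As long as $t\le T$ and $\mathcal M(\nu_t)$ has not exceeded $\Theta$, (5.4) and Gronwall's lemma give
$$1+\mathcal M(\nu_t)+\frac{c_p}{8D}N^{2-p}\int_0^t\gamma_N(\nu_s)\,ds\le\Theta .$$
Thus $\mathcal M(\nu_t)$ never reaches $\Theta$, and this bound holds on all of $[0,T]$. With (5.3), it proves the proposition. ∎

### 5.2 Continuity of the flow

*Proof of Theorem 3.4(a).* Fix a large $N$ and let $K=2\sup_{B_{N/2}}G\ge2$. Put
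$$y(t)=T_K(S_t\mu_n,S_t\mu),\qquad\gamma(t)=\gamma_N(S_t\mu_n)+\gamma_N(S_t\mu).$$
By (4.6) and Lemma 4.2(b), $\frac12y'\le\mathcal R+|\kappa|y$, where $\mathcal R$ is the difference of the interaction energies. Its contributions from $A\cap A'$ and from $A^c\cap(A')^c$ cancel, so
$$\mathcal R=\mathbb E\big[1_A1_{(A')^c}\big(W(Y-X')-W(X-X')+W(X-Y')-W(Y-Y')\big)\big].$$

Let $\mathcal G=G(X)1_{|X|>N/2}+G(Y)1_{|Y|>N/2}$. Then $\mathbb E\mathcal G=\gamma$ and $G(X)+G(Y)\le K+\mathcal G$. By (4.3) and (4.4),
$$\mathcal R\le C\,\mathbb E\big[1_A|X-Y|\,1_{(A')^c}\,(2K+\mathcal G+\mathcal G')\big]+2ky .$$
We have $1_A|X-Y|\le K$, $\mathbb E[1_A|X-Y|]\le\sqrt y\le K$ and $\mathbb P(A^c)\le y/K^2$. The three terms in the expectation are therefore bounded by $2y$, $\gamma\sqrt y$ and $\gamma\sqrt y$. Hence
$$y'\le C_2(y+\gamma\sqrt y),$$
with $C_2$ independent of $N$ and $n$. Gronwall's lemma, applied to $\sqrt{y+\epsilon}$ with $\epsilon\downarrow0$, gives
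$$\sup_{t\le T}\sqrt{y(t)}\le e^{C_2T}\Big(\sqrt{y(0)}+C_2\int_0^T\gamma(t)\,dt\Big).$$

Now $y(0)\le K^{2-p}W_p^p(\mu_n,\mu)\to0$. Apply Proposition 5.1 to $(\mu_n)$ and to the constant sequence $\mu$. Since $T_1\le T_K$, we obtain
$$\limsup_n\sup_{t\le T}\sqrt{T_1(S_t\mu_n,S_t\mu)}\le CN^{p-2}.$$
As $N$ is arbitrarily large, the left side is zero.

Finally, for any $\nu,\tilde\nu\in E$, distinguishing whether $|X-Y|\le N$ gives
$$W_p^p(\nu,\tilde\nu)\le N^p\sqrt{T_1(\nu,\tilde\nu)}+2^p\int_{|x|>N/2}|x|^p\,d(\nu+\tilde\nu).$$
Use Proposition 5.1 again, let $n\to\infty$, and then let $N\to\infty$. ∎

### 5.3 The weak regularization of sub- and supersolutions

*Proof of Theorem 3.4(b).* Let $f$ be a test function of either type.

*Subsolutions.* By Lemma 4.4(a) and $W_p$-compactness of balls, $u^*-f$ attains its maximum at some $\pi$. Choose $\pi_n\to\pi$ in $W_p$ with $u(\pi_n)\to u^*(\pi)$. We apply (4.8) at $\pi_n$ and let $n\to\infty$ with $t$ fixed.

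Almost maximizers $\sigma_n$ in (4.8) satisfy $\mathsf d(\sigma_n,S_t\pi_n)\le r_t$. By part (a), $S_t\pi_n\to S_t\pi$ in $W_p$. Since $p<2$, the $p$-th moments of $\sigma_n$ are uniformly integrable. A subsequence thus converges in $W_p$ to some $\sigma\in E$, and along it
$$\mathsf d(\sigma,S_t\pi)\le\liminf\mathsf d(\sigma_n,S_t\pi_n),\qquad u^*(\sigma)\ge\limsup u(\sigma_n).$$

For $s\le t$ and large $n$, the ball of radius $r_t$ around $S_s\pi_n$ lies in the $W_p$-ball around $\pi$ of radius $2r_t+\sup_{s\le t}\mathsf d(S_s\pi,\pi)$. This radius tends to zero with $t$. As $h$ is $W_p$-continuous, we obtain, for $t\downarrow0$,
$$e^{t/\lambda}u^*(\pi)\le\sup_{\mathsf d(\sigma,S_t\pi)\le r_t}\Big\{u^*(\sigma)-\frac{\mathsf d^2(\sigma,S_t\pi)}{2\tau_-(t)}\Big\}+\frac t\lambda h(\pi)+o(t).$$

Write $\delta=\mathsf d(\sigma,S_t\pi)$. Maximality and Lemma 4.4(b) give
$$u^*(\sigma)\le u^*(\pi)+f(S_t\pi)-f(\pi)+(P+Q)(S_t\pi)\,\delta+C\delta^2 .$$
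Maximize over $\delta$ and use $\tau_-(t)=t+o(t)$. The result is
$$\frac t\lambda(u^*-h)(\pi)\le f(S_t\pi)-f(\pi)+\frac t2(P+Q)^2(\pi)+o(t).$$
By Lemma 4.4(c), $(u^*-h)(\pi)\le\lambda g^\dagger(\pi)$. The constant sequence $\pi$ verifies Definition 3.3.

*Supersolutions.* Let $\pi$ minimize $v_*+f$, and choose $\pi_n\to\pi$ in $W_p$ with $v(\pi_n)\to v_*(\pi)$. Let $\pi^t$ be as in (4.7).

By gluing, take $X_n\sim\pi_n$, $X\sim\pi$ and $Y\sim\pi^t$, with $(X_n,X)$ optimal for $W_p$ and $(X,Y)$ optimal for $\mathsf d$. The law $\sigma_n$ of $X_n+Y-X$ tends to $\pi^t$ in $W_p$, and $\mathsf d(\pi_n,\sigma_n)\le tP(\pi)$. Apply (4.9) to $(\pi_n,\sigma_n)$ and use part (a) as above. This gives
$$e^{t/\lambda}v_*(\pi)+\frac t2P^2(\pi)\ge v_*(S_t\pi^t)+\frac t\lambda h(\pi)+o(t).$$
By minimality and (4.7),
$$v_*(S_t\pi^t)\ge v_*(\pi)+t(P^2-PQ)(\pi)-\big(f(S_t\pi^t)-f(\pi^t)\big)-Ct^2 .$$
Lemma 4.4(c) now yields
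$$(v_*-h)(\pi)\ge\lambda\big(-\Gamma+\tfrac12P^2-PQ\big)(\pi)\ge\lambda g^\ddagger(\pi).\qquad∎$$

## 6 Proof of Theorem 3.5

Assume that $(C_p)$ fails. All potentials in this section are convex, so the corresponding flows satisfy (EVI) with the constant $-2k$.

### 6.1 A single wall

By Lemma 4.1, there is a sequence of outer points $y$ along which $|\nabla W(y)|/G(y)\to\infty$, and hence $|y|\to\infty$. Passing to a subsequence, we may assume that $\nabla W(y)/|\nabla W(y)|$ converges to a unit vector $\mathbf e$. Limits in this subsection are taken along this sequence.

Write $R=|y|$, $L=w(y)$ and $F=|\nabla W(y)|$. By (4.2) and the choice of the sequence,
$$L\ge R^2,\qquad F/L\to0,\qquad FR^{2-p}/L\to\infty. \tag{6.1}$$
Let $\xi=-\nabla W(y)+\theta y$, with $\theta\in\mathbb R$ chosen so that $\xi\cdot y=3L$. By (4.1), $|\theta|\le CL/R^2$. Thus
$$|\xi+\nabla W(y)|\le CL/R=o(F). \tag{6.2}$$

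Fix a smooth convex $\beta:\mathbb R\to[0,\infty)$ with $\beta=0$ on $(-\infty,1]$ and $\beta'=1$ on $[2,\infty)$. Define the wall and its active region by
$$V_y(x)=L\,\beta(\xi\cdot x/L),\qquad\mathcal H=\{x:\ \beta'(\xi\cdot x/L)>\tfrac12\}.$$
Let $s_0\in(1,2)$ be the largest point with $\beta'(s_0)=\frac12$, and put $c_0=\int_{s_0}^3(1-\beta')\,ds>0$. Then
$$V_y(x)\ge V_y(y)+\xi\cdot(x-y)+c_0L\,1_{x\notin\mathcal H}. \tag{6.3}$$

**Lemma 6.1.** *The function $V_y$ is smooth, convex and $|\xi|$-Lipschitz. It vanishes on a ball around $0$ whose radius tends to infinity. For $y$ far enough along the sequence, $0\le V_y\le Cw$ with $C$ independent of $y$.*

*Proof.* The function vanishes on $B_{L/|\xi|}$, and $L/|\xi|\to\infty$. Only the upper bound needs further proof.

Write $\xi=-\nabla w(y)+(2k+\theta)y$. By convexity,
$$-\nabla w(y)\cdot x\le w(y-x)\le D(L+w(x)).$$
Also $|(2k+\theta)\,y\cdot x|\le CL|x|/R$. If $|x|\ge7R$, then, since $y$ is outer,
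$$L<w(7Rx/|x|)\le w(0)+\frac{7R}{|x|}w(x).$$
Once $L\ge2w(0)$, it follows that $L|x|/R\le7L+14w(x)$ for all $x$.

Hence $\xi\cdot x\le C_3(L+w(x))$ for all $x$. Replacing $x$ by $C_3x$ and using the doubling property gives $\xi\cdot x\le L+Cw(x)$. Since $V_y(x)\le(\xi\cdot x-L)_+$, the bound follows. ∎

**Proposition 6.2.** *There is $c>0$ with the following property. Let $V^0\ge0$ be smooth, convex and $\Lambda$-Lipschitz, and let $J\ge1$. Put*
$$m=\frac{JL}{FR^2},\qquad\nu_0=(1-m)\eta+m\eta_y .$$
*Then $mR^p\to0$. For $y$ far enough along the sequence, the gradient flow $\nu_t$ with potential $V^0+V_y$ satisfies*
$$\mathfrak m(\nu_t)\ge cJ(1-e^{-t})-1-\Lambda t\qquad\text{for all }t\ge0 .$$

*Proof.* By (6.1), $mR^p\to0$, $mR^2\to\infty$, and eventually $mF\le\sqrt m\,L/R$. In particular,
$$1\le L/R^2=o(mL).$$
In this proof $\mathcal E$ and $\mathcal V$ refer to $V^0+V_y$. Constants $C$ do not depend on $y$, $J$ or $V^0$. Let $\sigma=(1-m)\delta_0+m\delta_y$, so that $\mathsf d(\nu_0,\sigma)\le1$.

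*Step 1: the initial energy.* We claim that
$$\mathcal E(\nu_0)\le(\mathcal V+\mathcal W)(\sigma)+o(mL). \tag{6.4}$$
By convexity of $U$, $\mathcal U(\nu_0)\le\mathcal U(\eta)$. Since $V_y$ eventually vanishes on $B_1$, we have $\mathcal V(\nu_0)\le\mathcal V(\sigma)+\Lambda+m|\xi|$. Finally,
$$\mathcal W(\nu_0)\le\mathcal W(\sigma)+C+m\sup_{|z|\le2}\big(W(y+z)-W(y)\big).$$
Both $|\xi|$ and this supremum are $o(L)$, by (4.2). This proves (6.4).

*Step 2: a lower bound for the energy.* Let $\pi\in\mathcal D(\mathcal E)$ and $\delta=\mathsf d(\pi,\sigma)$. Let $(X,Y)$ be an optimal coupling of $\pi$ and $\sigma$. By (4.3) and the oddness of $\nabla W$,
$$\mathcal W(\pi)\ge\mathcal W(\sigma)+\mathbb E\big[(1_{Y=y}-m)\,\nabla W(y)\cdot(X-Y)\big]-k\delta^2 .$$
Use (6.3) on $\{Y=y\}$ and $V_y\ge0=V_y(0)$ on $\{Y=0\}$. Since $\mathbb P(Y=y,\,X\notin\mathcal H)\ge m-\pi(\mathcal H)$, this gives
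$$\mathcal V(\pi)\ge\mathcal V(\sigma)-\Lambda\delta+\mathbb E\big[1_{Y=y}\,\xi\cdot(X-Y)\big]+c_0L\,(m-\pi(\mathcal H)).$$
By (6.2), the sum of the two expectations is at least
$$-\big(C\sqrt m\,L/R+mF\big)\delta\ge-\frac{c_0}4mL-C\frac L{R^2}\delta^2 .$$

Lemma A.1(e) gives $\mathcal U(\pi)\ge-C-\delta^2$. We also have $\Lambda\delta\le\Lambda^2+\delta^2$ and $\delta^2\le2\mathsf d^2(\pi,\nu_0)+2$. Combine these estimates with (6.4). For $y$ far enough along the sequence, and for all $\pi$,
$$\mathcal E(\nu_0)-\mathcal E(\pi)+k\,\mathsf d^2(\pi,\nu_0)\le C_4\frac L{R^2}\mathsf d^2(\pi,\nu_0)+c_0L\Big(\pi(\mathcal H)-\frac m2\Big). \tag{6.5}$$
Here $C_4\ge1$ does not depend on $y$, $J$ or $V^0$.

*Step 3: the wall stays active.* Let $b=2C_4L/R^2\ge1$. By (EVI) and (6.5), for almost every $t$,
$$\frac d{dt}\Big(\frac12e^{-bt}\mathsf d^2(\nu_t,\nu_0)\Big)\le c_0Le^{-bt}\Big(\nu_t(\mathcal H)-\frac m2\Big).$$
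The function being differentiated is nonnegative and vanishes at $t=0$. Therefore
$$\int_0^t\nu_s(\mathcal H)\,ds\ge\frac m{2b}(1-e^{-bt})\ge\frac J{4C_4F}(1-e^{-t}).$$

*Step 4: the mean.* By (6.2), eventually $-\mathbf e\cdot\xi\ge F/2$. Lemma A.1(d) then gives
$$\frac d{dt}\mathfrak m(\nu_t)\ge-\Lambda+\frac F4\nu_t(\mathcal H).$$
Eventually $|\mathfrak m(\nu_0)|\le mR\le1$. The result follows with $c=1/(16C_4)$. ∎

Since $W$ is even, the same construction along the sequence $-y$ gives the same bound for $-\mathfrak m$.

### 6.2 From one wall to infinitely many

*Proof of Theorem 3.5(a).* We choose points $y_n$ inductively, from the sequence $y$ for even $n$ and from the sequence $-y$ for odd $n$. Let $V^n=\sum_{i\le n}V_{y_i}$, and let $\Lambda_n$ be its Lipschitz constant. We start from $V^0=0$.

At step $n$, choose $J\ge1$ with $cJ(1-e^{-1/n})-1-n\Lambda_{n-1}\ge n$. Apply Proposition 6.2 with $V^{n-1}$ in place of $V^0$. Denote the resulting mass by $m_n$ and the resulting flow, with potential $V^n$, by $\nu^n_t$. Take $y_n$ so far along its sequence that $|y_n|\ge1$ and:

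1. $m_n|y_n|^p\le1/n$, and $(-1)^n\mathfrak m(\nu_t^n)\ge n$ for $t\in[1/n,n]$;
2. $V_{y_n}$ vanishes on $B_{n+\Lambda_{n-1}}$;
3. $\int_0^i\!\int V_{y_n}\,d\nu^i_t\,dt\le2^{-n}$ for all $i<n$.

The third requirement can be met by Lemma 6.1 and dominated convergence, because $\int_0^i\!\int w\,d\nu_t^i\,dt<\infty$.

Set $V=\sum_nV_{y_n}$. The sum is locally finite, so $V$ is smooth, convex and nonnegative. If $n$ is the largest index with $V_{y_n}(x)>0$, then $|x|\ge\Lambda_{n-1}$. Hence
$$V(x)\le\Lambda_{n-1}|x|+Cw(x)\le(C+1)w(x).$$

From now on $\mathcal E$ and $S_t$ correspond to $V$, and $\mathcal E^n$ corresponds to $V^n$. These energies have the same domain. Put $\tilde\nu_t=S_t\nu_0^n$. Apply Lemma A.1(c) to each of the two flows, with an optimal coupling of $\tilde\nu_t$ and $\nu^n_t$. For almost every $t$,
$$\begin{aligned}\tfrac12\tfrac d{dt}\mathsf d^2(\tilde\nu_t,\nu_t^n)&\le\mathcal E(\nu^n_t)-\mathcal E(\tilde\nu_t)+\mathcal E^n(\tilde\nu_t)-\mathcal E^n(\nu_t^n)+2k\,\mathsf d^2(\tilde\nu_t,\nu^n_t)\\&\le\int(V-V^n)\,d\nu^n_t+2k\,\mathsf d^2(\tilde\nu_t,\nu^n_t).\end{aligned}$$
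By the third requirement, $\mathsf d^2(\tilde\nu_t,\nu_t^n)\le2e^{4kt}$ for $t\le n$.

Given $\mu\in E$, define
$$\mu_n=(1-m_n)\mu+m_n\eta_{y_n}.$$
Then $W_p^p(\mu_n,\mu)\le m_nW_p^p(\eta_{y_n},\mu)\to0$, and $\mathsf d(\mu_n,\nu_0^n)\le\mathsf d(\mu,\eta)$. Since $\mathfrak m$ is $1$-Lipschitz, the contraction estimate gives
$$(-1)^n\mathfrak m(S_t\mu_n)\ge n-e^{2kt}\big(\sqrt2+\mathsf d(\mu,\eta)\big)\qquad\text{for }t\in[1/n,n].\qquad∎$$

### 6.3 Consequences for the Hamilton–Jacobi equation

*Proof of Theorem 3.5(b).* Apply (4.8) at $\mu_n$ for odd $n$. For every $s>0$,
$$\overline h_{r_t}(S_s\mu_n)\le\varepsilon\tanh\big(\mathfrak m(S_s\mu_n)+r_t\big)\to-\varepsilon .$$
Hence $u_*(\mu)\le e^{-t/\lambda}\sup u-(1-e^{-t/\lambda})\varepsilon$. Now let $t\to\infty$. For supersolutions, use (4.9) with $\pi=\sigma=\mu_n$ and $n$ even. ∎

*Proof of Theorem 3.5(c).* Let $\ell=\varepsilon/(1-\lambda|\kappa|)$, and set
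$$u(\pi)=\frac1\lambda\int_0^\infty e^{-t/\lambda}h(S_t\pi)\,dt,\qquad v=u+\frac\lambda2\ell^2. \tag{6.6}$$
By contraction, $u$ is $\ell$-Lipschitz. It satisfies $\frac d{dt}u(S_t\pi)=\frac1\lambda(u-h)(S_t\pi)$. Let $f$ be a cylindrical test function.

*Step 1: $u$ is a subsolution.* We claim that some maximizing sequence for $u-f$ satisfies $\limsup(u-\lambda\Gamma-h)\le0$.

Otherwise, there is $\delta>0$ such that $u-\lambda\Gamma-h\ge\delta$ on the nonempty open set $\{u-f>\sup(u-f)-\delta\}$. Start the flow in this set. By Lemma 4.4(c), the continuous function $t\mapsto(u-f)(S_t\pi)$ has lower right derivative at least $\delta/\lambda$ as long as the flow remains there. So the flow never leaves, and $u-f$ tends to $+\infty$ along it. This is impossible.

Since $g^\dagger\ge\Gamma$, the claim shows that $u$ is a subsolution.

*Step 2: $v$ is a supersolution.* Apply the claim to $(-u,-h)$. It gives a minimizing sequence $\pi_j$ for $u+f$ with
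$$\liminf_j\,(u+\lambda\Gamma-h)(\pi_j)\ge0 .$$
This sequence is bounded. Compare $\pi_j$ with the point $\pi_j^t$ of (4.7), and use that $u$ is $\ell$-Lipschitz. We get $t\limsup_j[P(P-Q-\ell)](\pi_j)\le Ct^2$ for all small $t$. So this upper limit is nonpositive. Since
$$\tfrac12P^2-PQ\le P(P-Q-\ell)+\tfrac12\ell^2,$$
we conclude that $\liminf_j(v-\lambda g^\ddagger-h)(\pi_j)\ge0$.

*Step 3: the regularizations.* By part (a) and dominated convergence,
$$u^*\equiv\varepsilon,\qquad v_*\equiv-\varepsilon+\tfrac\lambda2\ell^2\le0 .$$
Since $\mathcal D(I)$ is dense, we can choose $\rho\in\mathcal D(I)$ with $0<h(\rho)<\varepsilon$. Take $f=\frac12\mathsf d^2(\cdot,\rho)+b\,d_T(\cdot,\rho)$.

Every optimizing sequence for $u^*-f$ or $v_*+f$ converges to $\rho$. By lower semicontinuity of $\mathcal E$, along such a sequence
$$\limsup g^\dagger\le b+\tfrac12b^2,\qquad\liminf g^\ddagger\ge-b-\tfrac12b^2 .$$
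For small $b$, both inequalities of Definition 3.3 fail. For the cylindrical operators, use $f=\mathsf d^2(\cdot,\rho)$, for which the same bounds hold with $b=0$. ∎

**Remark 6.3 (The value function).** Let $\Phi$ be the value function of the control problem in [CKTT24], with uncontrolled dynamics $S_t$ and reward $h$. In the normalization of that paper, this corresponds to the internal energy $2U$.

Clearly $\Phi\le\varepsilon$. At points of finite energy the zero control is admissible, so $\Phi\ge u$ there. If $\mu\in\mathcal D(\mathcal E)$, then also $\mu_n\in\mathcal D(\mathcal E)$. Hence $\Phi^*=\varepsilon$ on the dense set $\mathcal D(\mathcal E)$, and therefore everywhere. By Step 3, $\Phi^*$ is not a subsolution, contrary to [CKTT24, Theorem 2.7].

**Remark 6.4 (Bounded sequences).** The sequences $\mu_n$ have unbounded second moments. One might hope to save the abstract statement by using a weak topology whose convergent sequences are bounded, such as that of [NS21]. For general energies, such boundedness is not enough.

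Take $\ell^2$ with its weak topology, $\mathcal E(x)=\frac14|x|^4$ and $h(x)=(1+x_1^2)^{-1}$. Then $S_tx=x/\sqrt{1+2t|x|^2}$, and Step 1 shows that the function $u$ in (6.6) is a subsolution. Let $(e_n)$ be the standard basis. For fixed $M$, the sequence $x+Me_n$ has bounded norm and energy, and it converges weakly to $x$. However,
$$\lim_{M\to\infty}\lim_{n\to\infty}u(x+Me_n)=1 .$$
Thus $u^*\equiv1$. This is not a subsolution, by the argument of Step 3 at a point where $h<1$.

## A Consequences of EVI

**Lemma A.1.** *Let Assumption 3.1 hold and let $\pi,\sigma\in E$.*

(a) *The curve $S_t\pi$ is continuous on $[0,\infty)$ and locally Lipschitz on $(0,\infty)$. It lies in $\mathcal D(I)$ for $t>0$. Its energy is nonincreasing, and continuous on $(0,\infty)$. Moreover $\mathsf d(S_t\pi,S_t\sigma)\le e^{-\kappa t}\mathsf d(\pi,\sigma)$.*

(b) *For $\rho\in\mathcal D(\mathcal E)$ and $t>0$,*
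$$\tfrac12\mathsf d^2(S_t\pi,\rho)-\tfrac12\mathsf d^2(\pi,\rho)\le\Delta_\rho(S_t\pi)\int_0^te^{\kappa s}ds .$$

(c) *For almost every $t$ there is $\mathbf v\in L^2(S_t\pi;\mathbb R^d)$ with $\mathsf d(S_{t+s}\pi,(\mathrm{id}+s\mathbf v)_\#S_t\pi)=o(|s|)$. At such a time, for every $\rho\in\mathcal D(\mathcal E)$ and every optimal coupling $(X,Y)$ of $S_t\pi$ and $\rho$,*
$$\mathbb E[(X-Y)\cdot\mathbf v(X)]\le\Delta_\rho(S_t\pi).$$

(d) *If $V$ is $C^1$ and Lipschitz, then $\frac d{dt}\int x\,dS_t\pi=-\int\nabla V\,dS_t\pi$ for almost every $t$.*

(e) *There is $C$ such that $\mathcal U(\pi)\ge-C-\int\operatorname{dist}^2(x,Z)\,d\pi$ for every set $Z$ of one or two points. In particular, $(\mathcal U+\mathcal V)(\pi)\ge-C'(1+\int|x|^2d\pi)$.*

*Proof.* Parts (a) and (b) are contained in [MS20, Theorems 3.3 and 3.5].

The first assertion in (c) is [AGS08, Proposition 8.4.6]. For $s\downarrow0$ it gives
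$$\tfrac12\mathsf d^2(S_{t-s}\pi,\rho)\le\tfrac12\mathsf d^2(S_t\pi,\rho)-s\,\mathbb E[(X-Y)\cdot\mathbf v(X)]+o(s).$$
Comparing with (b) on $[t-s,t]$ gives the second assertion.

For (d), the derivative of the mean is $\mathbb E\,\mathbf v(X)$. Use (c) with $Y=X+z$. Since $\mathcal U$ and $\mathcal W$ are translation invariant,
$$-z\cdot\mathbb E\,\mathbf v(X)\le\mathbb E[V(X+z)-V(X)]-\tfrac\kappa2|z|^2 .$$
Now let $z\to0$ in every direction.

For (e), let $\phi=1+\operatorname{dist}^2(\cdot,Z)$. Young's inequality gives $U(s)\ge-s\phi-C\phi^{-\alpha/(1-\alpha)}$. The integral of $\phi^{-\alpha/(1-\alpha)}$ is bounded uniformly in $Z$, because $2\alpha/(1-\alpha)>d$. ∎

## References

[AGS08] L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures.* 2nd ed., Birkhäuser, 2008.

[CKT21] G. Conforti, R. C. Kraaij, D. Tonon. Hamilton–Jacobi equations for controlled gradient flows: the comparison principle. arXiv:2111.13258.

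[CKT23] G. Conforti, R. C. Kraaij, D. Tonon. Hamilton–Jacobi equations for controlled gradient flows: cylindrical test functions. arXiv:2302.06571, version of January 2024.

[CKTT24] G. Conforti, R. C. Kraaij, L. Tamanini, D. Tonon. Hamilton–Jacobi equations for Wasserstein controlled gradient flows: existence of viscosity solutions. arXiv:2401.02240, version of February 2024. Published in *J. Funct. Anal.* 290 (2026), 111389.

[CL90] M. G. Crandall, P.-L. Lions. Viscosity solutions of Hamilton–Jacobi equations in infinite dimensions. IV. Hamiltonians with unbounded linear terms. *J. Funct. Anal.* 90 (1990).

[CM10] L. A. Caffarelli, R. J. McCann. Free boundaries in optimal transport and Monge–Ampère obstacle problems. *Ann. of Math.* 171 (2010).

[CMV06] J. A. Carrillo, R. J. McCann, C. Villani. Contractions in the 2-Wasserstein length space and thermalization of granular media. *Arch. Ration. Mech. Anal.* 179 (2006).

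[CRS23] X. Chen, G. dos Reis, W. Stockinger. Wellposedness, exponential ergodicity and numerical approximation of fully super-linear McKean–Vlasov SDEs and associated particle systems. arXiv:2302.05133.

[DEGS22] A. Durmus, A. Eberle, A. Guillin, K. Schuh. Sticky nonlinear SDEs and convergence of McKean–Vlasov equations without confinement. arXiv:2201.07652.

[Fi10] A. Figalli. The optimal partial transport problem. *Arch. Ration. Mech. Anal.* 195 (2010).

[FK06] J. Feng, T. G. Kurtz. *Large Deviations for Stochastic Processes.* American Mathematical Society, 2006.

[LS85] P.-L. Lions, P. E. Souganidis. Differential games, optimal control and directional derivatives of viscosity solutions of Bellman's and Isaacs' equations. *SIAM J. Control Optim.* 23 (1985).

[LT04] H. Li, G. Toscani. Long-time asymptotics of kinetic models of granular flows. *Arch. Ration. Mech. Anal.* 172 (2004).

[MS20] M. Muratori, G. Savaré. Gradient flows and evolution variational inequalities in metric spaces. I: Structural properties. *J. Funct. Anal.* 278 (2020).

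[NPS11] L. Natile, M. A. Peletier, G. Savaré. Contraction of general transportation costs along solutions to Fokker–Planck equations with monotone drifts. *J. Math. Pures Appl.* 95 (2011).

[NS21] E. Naldi, G. Savaré. Weak topology and Opial property in Wasserstein spaces, with applications to gradient flows and proximal point algorithms of geodesically convex functionals. arXiv:2104.06121.
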